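# BRACKETING ENTROPY ON COMPACT GROUPS AND A DIMENSION FREE JORDAN THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $G$ be a compact metrizable group, not necessarily commutative, and let $P$ be any probability measure on its irreducible representations. Let $C_n$ be the normalized empirical characteristic function of $P$, randomized by independent Haar unitaries. It is shown that $C_n$ converges weakly in $C(G)$ iff Dudley's bracketing condition holds, with brackets taken in the order of Hermitian matrices. An equivalent condition on the tail of $P$ is also given. Both results come from a comparison of operator norm entropy with Hilbert–Schmidt entropy whose constants do not depend on the group or on any dimension. The method also shows that if a proportion $\alpha$ of the elements $t$ of a finite irreducible subgroup of $U(d)$ satisfy $\operatorname{Re}\operatorname{tr}t\ge\theta d$, where $0<\theta\le1$, then the group has an abelian normal subgroup of index at most $\alpha^{-432/\theta^2}$.

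Let $G$ be a compact metrizable group with identity $e$, let $\hat G$ be the countable set of its inequivalent irreducible unitary representations, and let $P$ be a probability measure on $\hat G$. For a $d\times d$ matrix $a$ put $\tau(a):=d^{-1}\operatorname{tr}a$ and $\|a\|_2:=\tau(a^*a)^{1/2}$, and let $\|a\|$ be the operator norm. The characteristic function of $P$ is $c(t):=\int\tau(\sigma(t))\,dP(\sigma)$.

Let $X_1,X_2,\dots$ be independent with law $P$. The matrices $X_i(t)$ have different sizes. In order to add them we pair them with unitary matrices $U_i$ of the same sizes which, given the $X_i$, are independent and Haar distributed. Put
$$C_n(t):=n^{-1/2}\sum_{i=1}^n\operatorname{tr}(U_iX_i(t)),\qquad t\in G.$$
This is a centered random element of the space $C(G)$ of continuous complex functions, with covariance $c(st^{-1})$. If $G$ is abelian, it is the usual empirical characteristic function process with Steinhaus multipliers, and by symmetrization the multipliers do not affect whether it converges weakly.

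Throughout, $\mathcal G:=\{\sigma\mapsto\sigma(t):t\in G\}$, $m_H$ is the Haar probability of a compact group $H$, and $K$ is an absolute constant which may change from line to line. Balls are closed and have centers in the set being covered.

**DEFINITION.** Let $f$ and $g$ assign to each $\sigma\in\hat G$ Hermitian matrices $f(\sigma)\le g(\sigma)$ of order $\dim\sigma$. The bracket $[f,g]$ consists of all $h$ with $f(\sigma)\le h(\sigma)\le g(\sigma)$ for every $\sigma$. Its size is $\int\tau(g-f)\,dP$. Let $N^B(\varepsilon,\mathcal G,P)$ be the least number of brackets of size at most $\varepsilon$ which cover the functions $\operatorname{Re}h:=(h+h^*)/2$ and $\operatorname{Im}h:=(h-h^*)/2i$, $h\in\mathcal G$.

**DEFINITION.** Let $N(\varepsilon,\mathcal G,P)$ be the least number of balls of radius $\varepsilon$ which cover $G$ in the pseudometric
$$d_P(s,t):=\Big(\int\|\sigma(s)-\sigma(t)\|_2^2\,dP(\sigma)\Big)^{1/2}.$$

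For laws on the real line, Marcus [9] characterized weak convergence of the empirical characteristic function by the analogue of
$$J:=\int_0^1(\log N(\varepsilon,\mathcal G,P))^{1/2}d\varepsilon<\infty.\tag{1}$$
Marcus and Pisier [10] showed that on every compact group (1) characterizes almost sure continuity of the random Fourier series $\sum_\sigma P(\sigma)^{1/2}\operatorname{tr}(U_\sigma\sigma(t))$. The equivalence of (1) with weak convergence of $C_n$ belongs to the same theory.

Bracketing conditions are as a rule only sufficient. A classical exception is the class of all subsets of $\mathbf N$, by the Borisov–Dudley–Durst theorem [5, Theorem 6.3.1]. Yukich [12] found another, the exponentials under a law whose symmetrized density eventually decreases, and asked which classes behave in this way. Both examples come from commutative groups. Our first result shows that commutativity is not needed.

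**THEOREM 1.** *For every compact metrizable $G$ and every $P$ on $\hat G$, $C_n$ converges weakly in $C(G)$ to a Gaussian process iff*
$$J^B:=\int_0^1(\log N^B(\varepsilon^2,\mathcal G,P))^{1/2}d\varepsilon<\infty.\tag{2}$$

The brackets we construct have $g(\sigma)-f(\sigma)$ scalar. They therefore control every singular value of $\sigma(s)-\sigma(t)$, whereas $d_P$ sees only the mean square of the singular values, and $\dim\sigma$ may be unbounded.

The tail condition of [12] also has a counterpart. For a finite $\Lambda\subset\hat G$ put
$$d_\Lambda(s,t):=\max_{\sigma\in\Lambda}\|\sigma(s)-\sigma(t)\|,\qquad d_\emptyset:=0.$$
Let $N_\Lambda(\delta,H)$ be the least number of $d_\Lambda$-balls of radius $\delta$ which cover $H\subset G$. Call $b(\Lambda):=N_\Lambda(1,G)$ the bandwidth of $\Lambda$. On the circle, the bandwidth of $\{-M,\dots,M\}$ is of order $M$. Put
$$M(\varepsilon):=\min\{b(\Lambda):\Lambda\text{ finite},\ P(\hat G\setminus\Lambda)\le\varepsilon^2\}.$$

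**THEOREM 2.** *For every compact metrizable $G$ and every $P$ on $\hat G$, $C_n$ converges weakly iff*
$$J^M:=\int_0^1(\log M(\varepsilon))^{1/2}d\varepsilon<\infty.\tag{3}$$
*Moreover $1+J$, $1+J^B$ and $1+J^M$ agree up to absolute constant factors.*

For many groups the tail condition is purely algebraic.

**COROLLARY 1.** *Suppose that $G$ has finite exponent, or is a countable product of nonabelian finite simple groups. Let $M_0(\varepsilon)$ be the least index of an open normal subgroup on which $X_1$ is trivial with probability at least $1-\varepsilon^2$. Then $C_n$ converges weakly iff $\int_0^1(\log M_0(\varepsilon))^{1/2}d\varepsilon<\infty$.*

Theorem 2 has content even when $P$ is a point mass. Breuillard and Pisier [1] studied the two quantities in the next corollary. They showed that operator norm entropy and Hilbert–Schmidt entropy attain their largest possible order, $(\dim\sigma)^2$, simultaneously [1, Corollary 5.4]. Their comparison loses an additive multiple of $(\dim\sigma)^2$, so it does not apply to smaller groups.

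**COROLLARY 2.** *For every nontrivial $\sigma\in\hat G$, and $U$ a Haar unitary of order $\dim\sigma$,*
$$E\sup_{t\in G}|\operatorname{tr}(U\sigma(t))|\asymp(\log b(\{\sigma\}))^{1/2},\qquad \|\operatorname{tr}\sigma\|_{\psi_2}\asymp\frac{\dim\sigma}{(\log b(\{\sigma\}))^{1/2}},$$
*with absolute constants. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm with respect to $m_G$.*

In [1], Jordan's theorem on finite linear groups is used to bound entropy. We obtain an implication in the opposite direction.

**THEOREM 3.** *Let $G$ be a finite irreducible subgroup of $U(d)$ and let $0<\theta\le1$. Let $\alpha$ be the proportion of $t\in G$ with $\operatorname{Re}\operatorname{tr}t\ge\theta d$. Then $G$ has an abelian normal subgroup of index at most $\alpha^{-432/\theta^2}$.*

For $\theta=1/2$ a volume argument gives $\alpha\ge9^{-d^2}$, so Theorem 3 contains Jordan's theorem for irreducible groups. The order $\theta^{-2}$ of the exponent cannot be improved. Indeed, $A_5\wr(\mathbf Z/p\mathbf Z)\subset U(3p)$ has no nontrivial abelian normal subgroup, and Cramér's theorem gives $\log(1/\alpha)\le K\theta^2p$ for $\theta\le1/2$ and large $p$. Strong pointwise character bounds are known for particular families of groups, as in [8]. Theorem 3 applies to all finite irreducible groups, and its proof does not use the classification of finite simple groups.

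All of these results follow from one lemma. For a probability $\nu$ on a compact group $H$, let $D(\nu):=\int\log(d\nu/dm_H)\,d\nu$ be its relative entropy, and put $\hat\nu(\sigma):=\int\sigma\,d\nu$. Let $G_\Lambda:=G/\bigcap_{\sigma\in\Lambda}\ker\sigma$, which is a compact Lie group.

**LEMMA.** *Let $\nu$ be a probability on $G$ with $D(\nu)<\infty$, and let $0<\theta\le1$. Let $\Lambda\subset\hat G$ be finite, with $\|\hat\nu(\sigma)\|_2\ge\theta$ for all $\sigma\in\Lambda$. Put $\kappa:=D(\nu)/\theta^2$. Then*
$$\log N_\Lambda(\delta,G)\le K\kappa\log(2/\delta),\qquad 0<\delta\le1.\tag{4}$$
*If $G_\Lambda$ is finite, it has an abelian normal subgroup of index at most $e^{432\kappa}$.*

This is a noncommutative form of Chang's lemma [3]. For abelian groups Chang's lemma gives (4) with $\log((2+\kappa)/\delta)$ in place of $\log(2/\delta)$, which is too weak for Theorem 1. The norm $\|\cdot\|_2$ in the hypothesis cannot be replaced by the operator norm. If $\nu$ is uniform on a point stabilizer of $S_n$ and $\sigma$ is the standard representation of dimension $n-1$, then $D(\nu)=\log n$ and $\|\hat\nu(\sigma)\|=1$, but $b(\{\sigma\})=n!$.

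**PROOFS OF THE THEOREMS.** Theorem 3 is the last assertion of the Lemma, with $\nu$ uniform on $\{t:\operatorname{Re}\operatorname{tr}t\ge\theta d\}$, since $\|a\|_2\ge\operatorname{Re}\tau(a)$.

For the other two, let $\nu$ be normalized Haar measure on the $d_P$-ball of radius $\varepsilon$ about $e$. Then $D(\nu)\le\log N(\varepsilon,\mathcal G,P)$. Put
$$\Lambda:=\Big\{\sigma:\int\|\sigma(t)-I\|_2^2\,d\nu(t)\le1\Big\}.$$
By Markov's inequality $P(\hat G\setminus\Lambda)\le\varepsilon^2$. Since $\|\sigma(t)-I\|_2^2=2-2\operatorname{Re}\tau(\sigma(t))$, we have $\|\hat\nu(\sigma)\|_2\ge1/2$ on $\Lambda$. Hence $\Lambda$ is finite by Plancherel's theorem, and (4) gives
$$\log M(\varepsilon)\le K\log N(\varepsilon,\mathcal G,P).\tag{5}$$
Thus $J^M\le KJ$. Next take any finite $\Lambda$, and let $\nu$ be normalized Haar measure on the $d_\Lambda$-ball of radius 1 about $e$. The Lemma applies with $\theta=1/2$ and $\kappa\le4\log b(\Lambda)$, so
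$$\log N_\Lambda(\delta,G)\le K\log b(\Lambda)\,\log(2/\delta),\qquad0<\delta\le1.\tag{6}$$

For $j\ge1$ let $\Lambda_j$ attain $M_j:=M(2^{-j})$, and put $A_j:=\Lambda_j\setminus\bigcup_{i<j}\Lambda_i$. Then $P(A_j)\le4^{1-j}$. Fix $l\ge1$. By (6), $G$ can be partitioned into cells of $d_{\Lambda_j}$-diameter at most $8^{j-l}$ for all $j\le l$, where the logarithm of the number of cells is at most $K\sum_{j\le l}(l-j+1)\log M_j$.

Put $w:=8^{j-l}$ on $A_j$ for $j\le l$, and $w:=2$ elsewhere. Then $\int w\,dP\le10\cdot4^{-l}$. Choose a point $t_0$ in each cell. The brackets with endpoints
$$\operatorname{Re}\sigma(t_0)\pm w(\sigma)I\qquad\text{and}\qquad\operatorname{Im}\sigma(t_0)\pm w(\sigma)I$$
cover the required functions. Consequently
$$\log N^B(20\cdot4^{-l},\mathcal G,P)\le\log2+K\sum_{j\le l}(l-j+1)\log M_j.$$
Take square roots, multiply by $2^{-l}$, and sum over $l$. This gives
$$J^B\le K+K\sum_j2^{-j}(\log M_j)^{1/2}\le K(1+J^M).$$

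If $a,a'$ are Hermitian contractions lying between $f$ and $g$, then $\|a-a'\|_2^2\le2\tau|a-a'|\le4\tau(g-f)$. Applying this to real and imaginary parts gives $N(3\varepsilon,\mathcal G,P)\le N^B(\varepsilon^2,\mathcal G,P)^2$. So $J\le KJ^B$, and the last assertion of Theorem 2 is proved.

If $C_n$ converges weakly, its limit is a continuous stationary Gaussian process with canonical pseudometric $d_P$. Then (1) holds by Fernique's theorem [10].

Conversely assume (3), and let $C_{n,j}$ be the part of $C_n$ coming from the indices $i$ with $X_i\in A_j$. For a Haar unitary $U$, the variable $\operatorname{tr}(Ua)$ is centered and has subgaussian norm at most $K\|a\|_2$; this follows from the comparison with Gaussian matrices in [1, §4]. So, given the $X_i$, the process $C_{n,j}$ has subgaussian increments with respect to $KP_n(A_j)^{1/2}d_{\Lambda_j}$, where $P_n$ is the empirical measure. Dudley's entropy bound and (6) yield
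$$E\|C_{n,j}\|_\infty\le K2^{-j}(1+\log M_j)^{1/2}\qquad\text{for all }n.$$
The right side is summable in $j$. Each partial sum $\sum_{j\le l}C_{n,j}$ lies in a fixed finite dimensional space and obeys the central limit theorem. Hence $C_n$ is tight and converges weakly. Q.E.D.

**PROOFS OF THE COROLLARIES.** In Corollary 1 each $G_\Lambda$ is finite, and clearly $M\le M_0$. If $G$ has exponent $q$, distinct elements of $G_\Lambda$ are at distance at least $4/q$, so (6) gives $|G_\Lambda|\le b(\Lambda)^{K\log 2q}$. In the other case $G_\Lambda$ has no nontrivial abelian normal subgroup, and the Lemma, applied as for (6), gives $|G_\Lambda|\le b(\Lambda)^K$. In both cases $\log M_0$ is at most a fixed multiple of $\log M$.

For Corollary 2 let $P$ be the point mass at $\sigma$. Since $\operatorname{tr}\sigma$ has mean zero, $N(1,\mathcal G,P)\ge2$ and $M(\varepsilon)=b(\{\sigma\})\ge2$ for $\varepsilon<1$. Hence $J\asymp(\log b(\{\sigma\}))^{1/2}$ by Theorem 2. By [1, (4.5) and Lemma 5.1], the expected supremum and $\dim\sigma/\|\operatorname{tr}\sigma\|_{\psi_2}$ are both comparable to $J$. Q.E.D.

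**PROOF OF LEMMA.** Passing to a quotient does not increase relative entropy. So we may assume that $G=G_\Lambda$ is a compact Lie group whose points are separated by $\Lambda$. We shall find a semisimple normal subgroup $S$ and an abelian normal subgroup $A$ such that $SA$ has index at most $e^{K\kappa}$, and we shall prove (4) for $S$ and $A$ separately. Standard facts about compact Lie groups can be found in [2].

**Step 1: measures on normal subgroups.** *For each closed normal subgroup $H$ of $G$ and each $0<\eta\le1$ there is a probability $\mu=\mu_{H,\eta}$ on $H$ with*
$$D(\mu)\le3\kappa/\eta,\qquad\int(2I-\sigma(t)-\sigma(t)^*)\,d\mu(t)\le\eta I\quad(\sigma\in\Lambda).\tag{7}$$

We use an entropy version of the sampling argument of Croot and Sisask [4]. Put $n:=\lceil2/(\eta\theta^2)\rceil\le3/(\eta\theta^2)$. Take independent variables $t$ with law $m_H$, $u_i$ with law $m_G$, and $g_i$ with law $\nu$, $i\le n$. Put $y_i:=u_ig_iu_i^{-1}t$ and $Y:=(u_i,y_i)_{i\le n}$. Let $t'$ be a conditionally independent copy of $t$ given $Y$, and let $\mu$ be the law of $t^{-1}t'$.

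Given $t$, the law of $Y$ has relative entropy $nD(\nu)$ on $G^{2n}$. So the mutual information of $t$ and $Y$, which equals $E\,D(\operatorname{law}(t\mid Y))$, is at most $nD(\nu)$. The measure $\mu$ is a mixture of translates of these conditional laws. By convexity $D(\mu)\le nD(\nu)\le3\kappa/\eta$.

Fix $\sigma\in\Lambda$ and put $a:=\hat\nu(\sigma)$. The matrices $\sigma(u_i)a^*\sigma(g_i)\sigma(u_i)^*$ are independent and have $\|\cdot\|_2$-norm $\|a\|_2$. By Schur's lemma their mean is $\|a\|_2^2I$. Therefore the function of $Y$ given by
$$W:=\frac1{n\|a\|_2^2}\sum_{i=1}^n\sigma(u_i)a^*\sigma(u_i)^*\sigma(y_i)$$
satisfies $E\|W-\sigma(t)\|_2^2\le1/(n\theta^2)\le\eta/2$. It follows that
$$E\|\sigma(t)-\sigma(t')\|_2^2=2E\|\sigma(t)-E(\sigma(t)\mid Y)\|_2^2\le\eta.$$
For $s\in G$, the map $(t,u_i,y_i)\mapsto(sts^{-1},su_i,sy_is^{-1})$ preserves the joint law. So $\mu$ is invariant under conjugation by $G$, and the matrix integral in (7) is scalar. We have just bounded its normalized trace by $\eta$, which proves (7).

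Now $2I-\sigma-\sigma^*=(\sigma-I)^*(\sigma-I)=(\sigma-I)(\sigma-I)^*$. Hence (7) implies, for $\sigma\in\Lambda$, every unit vector $v$ and every matrix $a$,
$$\int|\sigma(t)v-v|^2d\mu\le\eta,\qquad\int\|\sigma(t)a-a\sigma(t)\|_2^2\,d\mu\le4\eta\|a\|_2^2.\tag{8}$$
The first inequality has the following consequence.

(∗) If $\sigma(H)$ permutes a family of nonzero, pairwise orthogonal subspaces, then the stabilizer of each is an open subgroup of $H$ of $\mu$-measure at least $1-\eta/2$.

**Step 2: intersections of subgroups.** *If each member of a family of open subgroups of $H$ has $\mu_{H,\eta}$-measure at least $15/16$, then their intersection has index at most $e^{6\kappa/\eta}$ in $H$.*

The argument is related to the entropy proof of Chang's lemma in [6]. It suffices to treat a finite family $L_1,\dots,L_r$. Put $H_0:=H$ and $H_i:=H_{i-1}\cap L_i$. After discarding redundant subgroups we have $q_i:=[H_{i-1}:H_i]\ge2$.

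Let $t$ have law $\mu$. Of the $q_i$ cosets of $H_i$ in $tH_{i-1}$, at most one meets $L_i$. So $tH_i$ can be predicted from $tH_{i-1}$ with error probability at most $1/16$. By Fano's inequality its conditional Shannon entropy is at most
$$\tfrac1{16}\log16+\tfrac{15}{16}\log\tfrac{16}{15}+\tfrac1{16}\log q_i\le\tfrac12\log q_i.$$
Thus $tH_r$ has entropy at most $\frac12\log[H:H_r]$. Its entropy is also at least $\log[H:H_r]-D(\mu)$. Hence $\log[H:H_r]\le2D(\mu)\le6\kappa/\eta$.

**Step 3: an abelian subgroup of small index.** *Let $H$ be a closed normal subgroup of $G$ whose identity component $H^0$ is abelian. Then $H$ has an open abelian subgroup $A$, normal in $G$, with $[H:A]\le e^{432\kappa}$.*

We adapt the shortest element argument from the proofs of Jordan's theorem by Bieberbach and Frobenius. Here commutators become shorter only on average, and Step 2 makes this sufficient.

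Let $\mu:=\mu_{H,1/64}$ and fix $\sigma\in\Lambda$. Put $N_0:=H^0(H\cap\ker\sigma)$. If $N_{i-1}\ne H$, choose $h_i$ to minimize $\|\sigma(h)-I\|_2$ over the compact set $H\setminus N_{i-1}$. The minimum is positive. Let $N_i$ be generated by $N_{i-1}$ and all $G$-conjugates of $h_i$. The $N_i$ are open in $H$ and normal in $G$, and they reach $H$ after finitely many steps.

For a conjugate $h$ of $h_i$, consider the open subgroup
$$L:=\{t\in H:tht^{-1}h^{-1}\in N_{i-1}\}.$$
Put $a:=\sigma(h)-I$. For $t\in H\setminus L$, minimality gives
$$\|\sigma(t)a-a\sigma(t)\|_2=\|\sigma(tht^{-1}h^{-1})-I\|_2\ge\|a\|_2.$$
So $\mu(L)\ge15/16$ by (8). By (∗), the stabilizer in $H$ of each weight space of $\sigma|_{H^0}$ also has measure at least $15/16$.

Let $F$ be the intersection of all these subgroups, over all $\sigma\in\Lambda$. It is normal in $G$, and $[H:F]\le e^{384\kappa}$ by Step 2. For each $\sigma$ we have $[F,N_i]\subset N_{i-1}$, and $\sigma(F)$ commutes with $\sigma(N_0)=\sigma(H^0)$. Hence $\sigma(F)$ is nilpotent.

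It is classical that a nilpotent group of unitary matrices permutes the lines of some orthonormal basis. To recall the proof, we may assume that the group is irreducible of dimension greater than 1. A noncentral element of its second center is not scalar, and is conjugate only to scalar multiples of itself. The group therefore permutes the eigenspaces of this element transitively. Apply induction on the dimension to the stabilizer of one eigenspace, and carry the resulting lines to the others.

Choose such a system of lines for each $\sigma(F)$. Its image under $\sigma(s)$, $s\in G$, is another such system. Let $A$ be the intersection of the stabilizers in $F$ of all the lines obtained in this way. Then $A$ is normal in $G$, and it is abelian because each $\sigma(A)$ is diagonal. By (∗) and Step 2, applied to $\mu_{F,1/8}$, we have $[F:A]\le e^{48\kappa}$.

This completes Step 3. For finite $G$, the choice $H=G$ proves the last assertion of the Lemma.

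In the remaining steps we use the variational inequality
$$\int f\,d\mu\le D(\mu)+\log\int e^f\,dm_H,\tag{9}$$
valid for a probability $\mu$ on $H$ and measurable $f$ bounded below.

**Step 4: the semisimple part.** *Let $S:=[G^0,G^0]$ and let $H$ be the centralizer of $S$ in $G$. Then*
$$\log N_\Lambda(\delta,S)\le K\kappa\log(2/\delta)\qquad\text{and}\qquad[G:SH]\le e^{K\kappa}.$$

Write $S=S_1\cdots S_p$, where the $S_j$ have simple Lie algebras $\mathfrak s_j$ of dimensions $n_j$. Give the Lie algebra the inner product $\langle x,y\rangle:=-\operatorname{tr}(\operatorname{ad}x\operatorname{ad}y)$. Every element of $S_j$ is conjugate to the exponential of a point of the closed fundamental alcove. It is therefore $\exp x$ for some $x\in\mathfrak s_j$ with $\|\operatorname{ad}x\|\le2\pi$.

Let $\omega$ be an irreducible constituent of some $\sigma|_S$, $\sigma\in\Lambda$, and denote its derivative by the same letter. For an orthonormal basis $(e_k)$ of $\mathfrak s_j$, the Casimir operator $-\sum_k\omega(e_k)^2$ equals $c_jI$ with $c_j\ge0$. An invariant symmetric form makes distinct simple ideals orthogonal, and on each it is a multiple of the inner product. So for $x=\sum x_j$ with $x_j\in\mathfrak s_j$,
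$$\tau(\omega(x))=0,\qquad\|\omega(x)\|_2^2=\sum_jc_j|x_j|^2/n_j.\tag{10}$$

For $x\in\mathfrak s_j$ we have $x=\sum_k[e_k,[x,e_k]]$, because the Casimir operator of the adjoint representation is the identity. Thus $\omega(x)=2\sum_{k,l}B_{kl}\,\omega(e_k)\omega(e_l)$, where $B$ is a skew matrix of norm $\|\operatorname{ad}x\|$. The Cauchy–Schwarz inequality gives
$$\|\omega(x)\|\le2c_j\|\operatorname{ad}x\|.\tag{11}$$
If $\omega$ is nontrivial on $S_j$, then some element of $\omega(S_j)$ has eigenvalue $-1$. Then (11) gives $\pi\le4\pi c_j$, that is, $c_j\ge1/4$.

Let $\eta:=2^{-30}$ and $\mu:=\mu_{S,\eta}$. Choose $t$ with law $\mu$, and then choose uniformly one of the $n_j$ singular values of $\operatorname{Ad}t-I$ on $\mathfrak s_j$. Let $\rho_j$ be a median of the resulting random variable. It does not depend on $\omega$. Since $\mu$ is absolutely continuous, $t$ is almost surely regular. So exactly $\operatorname{rank}\mathfrak s_j\le n_j/3$ singular values vanish, and $\rho_j>0$. We claim that for every $\omega$,
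$$\Theta:=\sum_jc_j\rho_j^2\le16\eta.\tag{12}$$

Fix $t\in S$. Let $W_j(t)\subset\mathfrak s_j$ be the spectral subspace of $|\operatorname{Ad}t-I|$ for $[\rho_j,2]$. It is invariant under $\operatorname{Ad}t$. Take an orthonormal basis $(y_{jk})_k$ of $W_j(t)$, and write $y_{jk}=(\operatorname{Ad}t-I)x_{jk}$ with $x_{jk}\in W_j(t)$ and $|x_{jk}|\le1/\rho_j$. Put
$$Q:=-\sum_{j,k}\rho_j^2\,\omega(y_{jk})^2,\qquad z_j:=\sum_k[x_{jk},y_{jk}],\qquad z:=\sum_j\rho_j^2z_j.$$
Then $0\le Q\le\Theta I$. For $v\in\mathfrak s_j$ we have $\sum_k|[y_{jk},v]|^2\le-\operatorname{tr}(\operatorname{ad}v)^2=|v|^2$, and therefore
$$|\langle v,z_j\rangle|=\Big|\sum_k\langle x_{jk},[y_{jk},v]\rangle\Big|\le n_j^{1/2}\rho_j^{-1}|v|.$$
Thus $|z_j|^2\le n_j/\rho_j^2$, and (10) gives $\|\omega(z)\|_2^2\le\Theta$.

As in the proof of Freudenthal's formula, cyclicity of the trace yields
$$\tau\big(\omega([x,y])\,\omega(t)\big)=\tau\big(\omega(y)\,\omega((\operatorname{Ad}t-I)x)\,\omega(t)\big).$$
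Applying this to the pairs $x_{jk},y_{jk}$ and summing, we get $\tau((Q+\omega(z))\omega(t))=0$. By (10),
$$\sum_jc_j\rho_j^2\frac{\dim W_j(t)}{n_j}=\tau(Q)=\tau\big((Q+\omega(z))(I-\omega(t))\big)\le(\Theta+\Theta^{1/2})\|I-\omega(t)\|_2.$$
Integrate with respect to $\mu$. The definition of the medians and (8) give $\Theta/2\le(\Theta+\Theta^{1/2})\eta^{1/2}$, and (12) follows.

Each $S_j$ acts nontrivially in some $\omega$, so (12) implies $\rho_j\le(64\eta)^{1/2}=2^{-12}$. Let $\Delta(t)$ be the product of the nonzero singular values of $\operatorname{Ad}t-I$ on the Lie algebra of $S$. Weyl's integration formula shows that $\int\Delta^{-1}dm_S$ is the reciprocal of the order of the Weyl group, hence at most 1. All the singular values are at most 2. Under $\mu$, the expected number of those on $\mathfrak s_j$ which lie in $(0,\rho_j]$ is at least $n_j/2-n_j/3$. So (9), with $f=-\log\Delta$, gives
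$$K\kappa\ge D(\mu)\ge\sum_j\Big(\frac{n_j}6\log\frac1{\rho_j}-n_j\log2\Big)\ge\frac1{12}\sum_jn_j\log\frac1{\rho_j}.\tag{13}$$
In particular $p\le\sum n_j\le K\kappa$.

In the norm $\|\operatorname{ad}x\|$, the ball of radius $2\pi$ in $\mathfrak s_j$ has a $\delta\rho_j^2$-net with at most $(1+4\pi/(\delta\rho_j^2))^{n_j}$ points. If $\|\operatorname{ad}(x_j-x_j')\|\le\delta\rho_j^2$ for all $j$, then (11) and (12) give, for every $\omega$,
$$\|\omega(\exp x)-\omega(\exp x')\|\le\|\omega(x-x')\|\le2\delta\Theta\le\delta.$$
Together with (13), this proves the bound for $N_\Lambda(\delta,S)$.

It remains to bound the index. The group $G$ permutes the ideals $\mathfrak s_j$. Let $L_j$ be the stabilizer of $\mathfrak s_j$, and choose $\sigma\in\Lambda$ and $x\in\mathfrak s_j$ with $a:=\sigma(x)\ne0$. If $t\notin L_j$, then $\sigma(t)a\sigma(t)^*$ is orthogonal to $a$ by (10), so $\|\sigma(t)a-a\sigma(t)\|_2^2=2\|a\|_2^2$. By (8), $\mu_{G,1/32}(L_j)\ge15/16$. By Step 2, $\bigcap L_j$ has index at most $e^{192\kappa}$.

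A compact simple Lie algebra has an outer automorphism group of order at most 6, and $SH$ consists of the elements of $G$ which act on $S$ by inner automorphisms. Hence $[G:SH]\le6^pe^{192\kappa}\le e^{K\kappa}$.

**Step 5: a lattice inequality.** For a lattice $L$ in a Euclidean space let $\det L$ be its covolume in its linear span, with $\det\{0\}=1$. Put $\vartheta(L):=\sum_{v\in L}e^{-\pi|v|^2}$. *There is an absolute constant $\beta>0$ such that every lattice $R$ of rank at most $r$ satisfies*
$$\vartheta(R)\le e^{\beta r}\max_{L\subset R}(\det L)^{-1},\tag{14}$$
*the maximum being over sublattices of all ranks.*

This is a consequence of known results. A lattice is called stable if it has determinant 1 and all its sublattices have determinant at least 1. Regev and Stephens-Davidowitz [11, §6] showed that a stable lattice of rank $l$ has covering radius at most $K\sqrt l$, provided that the slicing conjecture holds. Klartag and Lehec [7] proved that conjecture.

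Let $L$ be $a$ times a stable lattice of rank $l$, where $a\le1$, and let $V$ be its Voronoi cell. Since $V=-V$,
$$1=\sum_{v\in L}\int_Ve^{-\pi|v+y|^2}dy\ge\vartheta(L)\int_Ve^{-\pi|y|^2}dy\ge\vartheta(L)\,e^{-\beta l}\det L.$$
For $a>1$, monotonicity gives $\vartheta(L)\le e^{\beta l}$.

A general lattice $R$ has a canonical filtration $\{0\}=R_0\subset\dots\subset R_k=R$ by primitive sublattices. Its successive quotients, realized by orthogonal projection, are multiples of stable lattices by factors $a_1<\dots<a_k$ [11, §2]. By Poisson summation a translate of a lattice has no more Gaussian mass than the lattice itself, so $\vartheta(R)\le\prod_i\vartheta(R_i/R_{i-1})$. This is at most $e^{\beta r}/\det R_j$, where $j$ is the number of indices with $a_i\le1$. Thus (14) holds.

**Step 6: the abelian part.** *If $A$ is a closed abelian normal subgroup of $G$, then $\log N_\Lambda(\delta,A)\le K\kappa\log(2/\delta)$.*

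Write $A$ additively. Let $\Gamma$ be the set of characters $\chi:A\to\mathbf R/\mathbf Z$ which occur in some $\sigma\in\Lambda$. For $x\in\mathbf R/\mathbf Z$ let $|x|$ be its distance from 0, so that $4|x|\le|e^{2\pi ix}-1|\le2\pi|x|$. Put
$$\gamma:=\beta+2,\qquad\lambda:=e^{\gamma+1},\qquad\mu:=\mu_{A,\lambda^{-2}},\qquad D:=D(\mu)\le K\kappa.$$

Given a list $\chi_1,\dots,\chi_r$ from $\Gamma$, with repetitions allowed, let $R:=\{n\in\mathbf Z^r:\sum n_i\chi_i=0\}$. Define
$$\varphi(L):=\log\det L+(r-\operatorname{rank}L)\log\lambda,\qquad\Phi:=\min_{L\subset R}\varphi(L).$$
The minimum exists because $(\det L)^2$ is a positive integer. Consider
$$w(x):=\sum_{k\in\mathbf Z}e^{-\pi\lambda^2(x+k)^2}=\lambda^{-1}\sum_{k\in\mathbf Z}e^{-\pi k^2/\lambda^2}e^{2\pi ikx}.$$
Since $\log w(x)\ge-\pi\lambda^2|x|^2$, (8) gives $\int\log w(\chi)\,d\mu\ge-1$ for $\chi\in\Gamma$. By (9) and (14),
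$$e^{-r-D}\le\int\prod_{i\le r}w(\chi_i)\,dm_A=\lambda^{-r}\vartheta(\lambda^{-1}R)\le e^{\beta r-\Phi}.$$
Thus every list satisfies $\Phi\le D+(\gamma-1)r$.

Start with the empty list, for which $\Phi=0$. Append a character of $\Gamma$ whenever this increases $\Phi$ by more than $\gamma$. The process stops at a list with
$$r\le D,\qquad\Phi\le\gamma D.\tag{15}$$
Fix this list.

Let $\chi\in\Gamma$. Since $\chi$ cannot be appended, there is a lattice $L'\subset\mathbf Z^{r+1}$ of relations among $\chi_1,\dots,\chi_r,\chi$ with
$$\log\det L'+(r+1-\operatorname{rank}L')\log\lambda\le\Phi+\gamma.$$
Put $L_\chi:=L'\cap\mathbf Z^r\subset R$. As $\log\lambda>\gamma$, we have $L'\ne L_\chi$. So $L'=L_\chi\oplus\mathbf Z(n_\chi,-q_\chi)$ for some $n_\chi\in\mathbf Z^r$ and some integer $q_\chi\ge1$. The last inequality becomes
$$\varphi(L_\chi)+\tfrac12\log\big(q_\chi^2+\operatorname{dist}(n_\chi,\mathbf RL_\chi)^2\big)\le\Phi+\gamma.$$
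Since $\varphi(L_\chi)\ge\Phi$, it follows that
$$\varphi(L_\chi)\le\Phi+\gamma,\qquad q_\chi\le e^\gamma,\qquad\operatorname{dist}(n_\chi,\mathbf RL_\chi)\le e^\gamma.\tag{16}$$

We next find one lattice which serves for all $\chi$. Let $L_*\subset R$ minimize $\varphi(L)-2\gamma\operatorname{rank}L$. By (15),
$$\log\det L_*\le\varphi(L_*)\le\Phi+2\gamma r\le3\gamma D.\tag{17}$$
The standard inequality $\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2$ gives
$$\varphi(L_*+L_\chi)\le\varphi(L_*)+\varphi(L_\chi)-\varphi(L_*\cap L_\chi)\le\varphi(L_*)+\gamma.$$
By the choice of $L_*$, the lattice $L_*+L_\chi$ cannot have larger rank than $L_*$. So $L_\chi\subset\mathbf RL_*$. Let $\Pi$ be the orthogonal projection of $\mathbf R^r$ onto $E:=L_*^\perp$. Then (16) gives $|\Pi n_\chi|\le e^\gamma$ for every $\chi\in\Gamma$.

Put $\bar L:=\mathbf Z^r\cap\mathbf RL_*$, and let $V\subset E$ be the Voronoi cell of the lattice $\Pi\mathbf Z^r$. Its volume is $1/\det\bar L\ge1/\det L_*$. Each $v\in V$ satisfies $|\langle v,n\rangle|\le|\Pi n|^2/2$ for all $n\in\mathbf Z^r$. In particular,
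$$V\subset[-\tfrac12,\tfrac12]^r,\qquad|\langle v,n_\chi\rangle|\le e^{2\gamma}/2\quad(v\in V,\ \chi\in\Gamma).\tag{18}$$

Let $T\subset(\mathbf R/\mathbf Z)^r$ be the annihilator of $L_*$. It has $[\bar L:L_*]$ components, each of volume $\det(E\cap\mathbf Z^r)=\det\bar L$, so its total volume is $\det L_*$. For $0<u<1$, the set $uV$ embeds in $T$ by (18). Its image $B$ has $m_T(B)\ge u^r(\det L_*)^{-2}$.

The homomorphism $\psi:=(\chi_1,\dots,\chi_r)$ maps $A$ into $T$. Averaging over translates of $B$, we find a compact set $\Omega=\psi^{-1}(B+z)$ with
$$m_A(\Omega)\ge u^r(\det L_*)^{-2}.\tag{19}$$
Since $q_\chi\chi=\langle n_\chi,\psi\rangle$, (18) gives $|q_\chi\chi(a-a')|\le ue^{2\gamma}$ for $a,a'\in\Omega$.

Let $q:=\lfloor e^\gamma\rfloor!$, an absolute constant divisible by every $q_\chi$, and take $u:=\delta/(4\pi qe^{2\gamma})$. Then $q\Omega:=\{qa:a\in\Omega\}$ has $d_\Lambda$-diameter at most $\delta/2$, and
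$$m_A(q\Omega)\ge m_A(\Omega)/[A:qA].$$

The group $A$ is the product of a torus and a finite group, so $[A:qA]\le|A_q|$, where $A_q:=\{a\in A:qa=0\}$. This finite group is normal in $G$, and the nonzero values of a character on it have modulus at least $1/q$. By (8), the kernel in $A_q$ of each $\chi\in\Gamma$ has $\mu_{A_q,q^{-2}}$-measure at least $15/16$. These kernels have trivial intersection, so Step 2 gives $|A_q|\le e^{K\kappa}$.

Combining this with (15), (17) and (19), we see that each ball of radius $\delta/2$ in $A$ has measure at least $\exp(-K\kappa\log(2/\delta))$. A maximal set of points at mutual distances greater than $\delta$ now gives the required covering.

**Step 7: conclusion.** Take $S$ and $H$ from Step 4. The subgroup $H$ is closed and normal, and $H^0$ is the connected center of $G^0$. Step 3 therefore supplies an abelian normal subgroup $A$ with
$$[G:SA]\le[G:SH]\,[H:A]\le e^{K\kappa}.$$
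Since $d_\Lambda$ is invariant under left and right translations,
$$N_\Lambda(\delta,G)\le[G:SA]\;N_\Lambda(\delta/2,S)\;N_\Lambda(\delta/2,A).$$
Steps 4 and 6 now give (4). Q.E.D.

**REMARK.** Theorems 1 and 2 concern covariances invariant under both left and right translations, which correspond to random Fourier series with scalar coefficients. Series with general matrix coefficients, also considered in [10], are not treated here. Nor do we characterize all classes for which (2) is necessary, which is the general problem posed in [12].

## REFERENCES

1. E. Breuillard and G. Pisier, *Random unitaries, amenable linear groups and Jordan's theorem*, arXiv:1703.07892.
2. T. Bröcker and T. tom Dieck, *Representations of compact Lie groups*, Graduate Texts in Math., vol. 98, Springer, New York, 1985.
3. M.-C. Chang, *A polynomial bound in Freiman's theorem*, Duke Math. J. **113** (2002), 399–419.
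4. E. Croot and O. Sisask, *A probabilistic technique for finding almost-periods of convolutions*, Geom. Funct. Anal. **20** (2010), 1367–1396.
5. R. M. Dudley, *A course on empirical processes*, Lecture Notes in Math., vol. 1097, Springer, Berlin, 1984, 1–142.
6. R. Impagliazzo, C. Moore and A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math. **28** (2014), 173–176.
7. B. Klartag and J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geom. Funct. Anal. **35** (2025), 1147–1168.
8. M. Larsen and P. H. Tiep, *Uniform character bounds for finite classical groups*, Ann. of Math. (2) **200** (2024), 1–70.
9. M. B. Marcus, *Weak convergence of the empirical characteristic function*, Ann. Probab. **9** (1981), 194–201.
10. M. B. Marcus and G. Pisier, *Random Fourier series with applications to harmonic analysis*, Ann. of Math. Studies, no. 101, Princeton Univ. Press, Princeton, 1981.
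11. O. Regev and N. Stephens-Davidowitz, *A reverse Minkowski theorem*, Ann. of Math. (2) **199** (2024), 1–49.
12. J. E. Yukich, *Weak convergence of the empirical characteristic function*, Proc. Amer. Math. Soc. **95** (1985), 470–473.
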